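# A SHORT PROOF OF THE WORST CASE BOUNDS FOR THE FORWARD AND BACKWARD LOT SIZE HEURISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the single-item uncapacitated lot size problem with constant set-up and unit production costs. Bitran, Magnanti and Yanasse showed that a forward and a backward heuristic each cost at most twice the optimum. They improved the factor to $2-p$, for $0\le p\le 1$, when holding costs are at least one and every demand is at least $p$ set-up costs. We prove the whole result, for both heuristics at once, by adding two linear inequalities. This removes the case analysis behind the factor $2-p$. For the factor two alone, our argument is close to theirs and is not essentially shorter. Under their hypotheses, we also show that the exact worst case ratio is $2/(1+p)$, and we determine it for every fixed odd planning horizon.

## 1. Introduction

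Lot sizes are often chosen by rules that balance the cost of carrying stock against the cost of a set-up. In this paper we examine two such rules for the problem

$$
\begin{aligned}
(P)\qquad \text{Min}\quad & \sum_{t=1}^{T}\,[\,s\,\delta(X_t)+h_tI_t\,]\\
\text{s.t.}\quad & I_t=I_{t-1}+X_t-d_t, && t=1,\dots,T,\\
& X_t\ge 0,\quad I_t\ge 0, && t=1,\dots,T.
\end{aligned}
$$

Here $I_0=0$, and $\delta(X)$ equals one if $X>0$ and zero otherwise. The variables are

- $X_t$, the production in period $t$,
- $I_t$, the stock left at the end of period $t$,

and the data are

- $s>0$, the set-up cost, which is the same in all periods,
- $h_t\ge0$, the cost of keeping one unit from period $t$ to period $t+1$,
- $d_t\ge 0$, the demand in period $t$, with $d_1>0$.

A constant unit production cost does not affect the choice of lots, and we omit it. We write $Z_0$ for the optimal cost and $Z_H$ for the cost of a heuristic.

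Problem (P) can be solved by the dynamic program of Wagner and Whitin [10]. Balancing rules go back at least to DeMatteis [5], and an early worst case study is due to Axsäter [1]. Bitran, Magnanti and Yanasse [4] proved that their forward and backward heuristics satisfy $Z_H\le 2Z_0$ and that this factor is tight (Proposition 2.5 of the working paper). They refined the bound to $Z_H\le(2-p)Z_0$ when $h_t\ge1$, $d_t\ge ps$ and $0\le p\le1$ (Corollary 2.1). Two is also a lower bound on the worst case ratio for broad classes of on-line heuristics ([2] and [9]).

The proof of the factor two in [4] finds disjoint intervals in each of which any plan spends at least $s$. The same idea underlies the analysis of greedy acknowledgment by Dooly, Goldman and Scott [6], recalled in [3, Section 1.2]. We use it as well, in (2.3) below, and do not claim to improve on that step.

The laborious part of [4] is the refinement. It compares costs interval by interval, according to whether the competing plan produces never, once, or several times. It splits the second case by the length of the interval, bounds a ratio in each case, and treats the end of the horizon separately. The backward heuristic is left to a similar argument. We replace all of this by one further lower bound on $Z_0$, inequality (2.4), whose proof is the same for both heuristics. For $p=0$, that inequality is related to the horizon partitioning bound in [4, Proposition 3.1]. A comparable bound on waiting costs appears in [7, Section 3.1].

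In section two we give the short proof, together with one example that establishes tightness of the factor two for both heuristics. In section three, which the short proof does not need, we sharpen the constant. Section four contains our conclusions. No result from the literature is used in the proofs.

## 2. Analysis of the Forward and Backward Heuristics

A *lot* $[a,b]$ is a production run in period $a$ that covers exactly the demands of periods $a,\dots,b$. Its holding cost is

$$
H(a,b)=\sum_{a\le q<t\le b}h_qd_t .
$$

We write $(a,b]$ for the set of periods $a+1,\dots,b$.

### The Two Heuristics

**Heuristic 1 (forward):** Start a lot at the earliest uncovered period. Extend it to the right as far as possible while its holding cost remains at most $s$. Repeat until all periods are covered.

**Heuristic 2 (backward):** Do the same from the latest uncovered period, extending to the left.

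Fix either heuristic, and let $[a_1,b_1],\dots,[a_n,b_n]$ be its lots in chronological order. Then

$$
H(a_i,b_i)\le s\quad\text{for all } i,\qquad Z_H\le ns+K,\quad\text{where } K=\sum_{i=1}^n H(a_i,b_i).\tag{2.1}
$$

Every lot except the last one built was stopped because its extension by one period, say $[a,b]$, had $H(a,b)>s$. We call $(a,b]$ the *window* of that lot. The windows are $(a_i,b_i+1]$, $i<n$, for Heuristic 1, and $(a_i-1,b_i]$, $i>1$, for Heuristic 2. Thus, for both heuristics,

$$
\text{there are } n-1 \text{ disjoint windows } (a,b]\subseteq(1,T],\text{ each with } H(a,b)>s.\tag{2.2}
$$

### The Worst Case Bound

Fix an optimal plan $(X,I)$, and charge to each period its set-up and the stock carried into it:

$$
c_1=s,\qquad c_t=s\,\delta(X_t)+h_{t-1}I_{t-1}\quad(t\ge2).
$$

Since $d_1>0$ forces a set-up in period 1, these nonnegative charges total at most $Z_0$. Let $c(a,b]=c_{a+1}+\dots+c_b$.

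**Lemma 2.1:** Let $1\le a\le b\le T$. If the plan does not produce in $(a,b]$, then $c(a,b]\ge H(a,b)$. Hence, in all cases,

$$
c(a,b]\ge\min\{s,H(a,b)\}.
$$

**Proof:** Without production in $(a,b]$, we have $I_q\ge d_{q+1}+\dots+d_b$ for $a\le q<b$. Multiply by $h_q$ and sum over $q$. With production in $(a,b]$, the charges include a set-up. ▨

**Proposition 2.1:** Let $0\le p\le1$, and suppose that $h_{t-1}d_t\ge ps$ for $t=2,\dots,T$. Then both heuristics satisfy

$$
Z_H\le(2-p)Z_0.
$$

In particular, taking $p=0$, they satisfy $Z_H\le 2Z_0$ on every instance of (P).

**Proof:** By Lemma 2.1 and (2.2), each window is charged at least $s$. Together with $c_1=s$, this gives

$$
Z_0\ge ns.\tag{2.3}
$$

The lemma also gives $c(a_i,b_i]\ge H(a_i,b_i)$, by (2.1), and $c_t=c(t-1,t]\ge ps$ for $t\ge2$. Since $c_1\ge ps$ too,

$$
Z_0\ge\sum_{i=1}^n\bigl(c_{a_i}+c(a_i,b_i]\bigr)\ge pns+K.\tag{2.4}
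$$

Adding $1-p$ times (2.3) to (2.4) yields $(2-p)Z_0\ge ns+K\ge Z_H$. ▨

The hypotheses $h_t\ge1$ and $d_t\ge ps$ of [4] imply ours. If they hold with $p>1$, they also hold with $p=1$, and the proposition shows that both heuristics are optimal.

The following example shows that the factor two cannot be lowered for either heuristic. Let $0<p\le1$, and take

$$
s=1,\qquad h_t=1,\qquad T=2m,\qquad d_t=\begin{cases}p& t\text{ odd},\\ 1& t\text{ even}.\end{cases}\tag{2.5}
$$

A lot $[2j-1,2j]$ has holding cost $1$. Extending it to the right would raise this to $1+2p$, and extending it to the left would raise it to $2+p$. Both heuristics therefore choose exactly these $m$ lots, and $Z_H=2m$. Producing in period 1 and in every even period costs $m+1+(m-1)p$. Hence

$$
\frac{Z_H}{Z_0}\ge\frac{2m}{m+1+(m-1)p}.\tag{2.6}
$$

With $p=1/m$, the right-hand side tends to $2$ as $m\to\infty$.

## 3. Sharpening the Bound for a Fixed Planning Horizon

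For fixed $p$, the right-hand side of (2.6) tends to $2/(1+p)$. This is smaller than $2-p$ when $0<p<1$, and we now show that it is the correct constant under the hypotheses of [4]. The proof uses a small case distinction.

The effect of a fixed horizon is left open in [4], and data dependent bounds were later studied by Vachani [8]. To our recollection, the case $p=0$ below, with bound $2T/(T+1)$, appears there. We have not been able to consult that article or the full journal version of [4], and we claim no priority for this section.

**Proposition 3.1:** Let $0\le p\le1$, and suppose that $h_qd_t\ge ps$ whenever $1\le q<t\le T$, as is the case if $h_t\ge1$ and $d_t\ge ps$ for all $t$. Then both heuristics satisfy

$$
\frac{Z_H}{Z_0}\le\frac{2T}{(1+p)T+1-p}\le\frac{2}{1+p}.
$$

**Proof:** As before, $c_t\ge ps$ for all $t$. Consider a lot with $\ell$ periods and holding cost $k$. We have $k\le s$, and $k=0$ if $\ell=1$.

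Suppose first that the lot has a window $(a,b]$. The window has $\ell$ periods, and we claim that

$$
2c(a,b]\ge s+k+\ell ps.\tag{3.1}
$$

Extending the lot by one period adds $\ell$ terms $h_qd_t$ to its holding cost. So $H(a,b)\ge k+\ell ps$, and also $H(a,b)>s$. If the optimal plan does not produce in the window, then $c(a,b]\ge H(a,b)$ by Lemma 2.1, and adding the two bounds gives (3.1). If it does produce there, then $c(a,b]\ge s+(\ell-1)ps$. The left side of (3.1) then exceeds the right by at least $s-k+(\ell-2)ps$, which is nonnegative both for $\ell=1$ and for $\ell\ge2$.

Now let $[a,b]$ be the one lot without a window. For either heuristic, the periods outside all windows are period 1 and those of $(a,b]$. We have $c(a,b]\ge k$ by Lemma 2.1, and also $c(a,b]\ge(\ell-1)ps$. Therefore,

$$
2\bigl(c_1+c(a,b]\bigr)\ge s+k+\ell ps+(1-p)s.\tag{3.2}
$$

The lengths of the lots sum to $T$, so adding (3.2) and the inequalities (3.1) gives

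$$
2Z_0\ge Z_H+(pT+1-p)s.
$$

Finally, each lot costs at most $s+k\le\ell s$. Hence $s\ge Z_H/T$, and substitution completes the proof. ▨

For $0<p\le1$, the first bound is attained at every odd horizon $T=2m-1$. In example (2.5), delete the last period for Heuristic 1, or the first period for Heuristic 2. The heuristic then forms $m-1$ lots of two periods and one lot of a single period, so $Z_H=T$.

Keeping the original numbering, consider the plan that produces in the first remaining period and in all remaining even periods. It costs

$$
m+(m-1)p=\tfrac12\,[(1+p)T+1-p],
$$

so equality holds. Letting $p$ decrease to zero shows that the bound for $p=0$ is also best possible at odd horizons. Letting $m\to\infty$ shows that the supremum over all horizons is $2/(1+p)$. All these examples satisfy $h_t\ge1$ and $d_t\ge ps$.

## 4. Conclusions and Questions for Further Research

The guarantees of [4] for the forward and backward heuristics follow from the two lower bounds $Z_0\ge ns$ and $Z_0\ge K+pns$. The first is the classical one. The second replaces the interval by interval comparison of ratios, and this is where the proof becomes simpler. A slightly finer count gives the exact constant $2/(1+p)$ when $h_t\ge1$ and $d_t\ge ps$.

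We have not determined the exact ratio for even horizons. It would also be useful to know which restrictions on time-varying set-up costs permit an equally short analysis.
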